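\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\title{Reinforcement Learning from Trajectories with a Linear Optimal Value Function in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a learning algorithm for Markov decision processes in which only the optimal action-value function is assumed to be linear in $d$ known features. Transitions may be stochastic, and the algorithm observes trajectories without access to a model or a simulator. With horizon $H$ and $A$ actions, it finds an $\eps$-optimal policy from $\eps^{-2}\exp(\tilde O(\sqrt{H\log A}))$ trajectories, in time polynomial in this number and in $A$. The earlier bounds known to us for stochastic transitions are exponential in $H$. If the features have a small uniform error $\delta$, the exponent at constant accuracy grows by $\tilde O(H\log A/\log(1/\delta))$. We also prove a lower bound showing that, for $H^2\le A\le 2^H$, both terms of the exponent are optimal up to a logarithmic factor.
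\end{abstract}

\section{Introduction}
We consider the problem of learning a near-optimal policy for a Markov decision process (MDP) whose states are too numerous to list. The learner is given feature vectors that approximate the optimal value function, and it gathers information by running the system from its initial distribution.

Successful programs for games such as Go combine a learned value function with lookahead search \cite{silver}. Building on the analysis of optimistic policy iteration by Tsitsiklis \cite{tsitsiklis}, Winnicki and Srikant \cite{ws22} studied this combination for linear features. Their error bounds do not involve the number of states and improve with the depth of the lookahead. The analysis has three requirements. The features must approximate the value function of every policy. A model must be available for the lookahead. Finally, rollouts must start from a prescribed set of states. The authors name learning from the states along a trajectory as a next step, which they take in \cite{ws23} while keeping the model and assuming exploring starts.

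In this paper we drop all three requirements and ask how much data and computation are needed to turn good features for the \emph{optimal} value function into a good policy. The answer cannot be polynomial: $2^{\Omega(\sqrt H)}$ samples may be necessary even with a simulator and few actions \cite{wsg22}. For stochastic transitions, however, the available upper bounds are $A^{O(H)}$, from uniformly random actions \cite{kmn}, and $d^{O(H)}$, from least squares value iteration with a generative model \cite{was21}. We show that the square root is the right exponent, for both samples and time, even when only trajectories are observed.

The paper makes three contributions.
\begin{itemize}
\item We give an algorithm with an integer parameter $k$ whose suboptimality after $N$ trajectories is at most
\[
200H^3A^{H/k}\Big(\delta+\frac{(dH\ln(40HBN))^{O(k)}}{\sqrt N}\Big).
\]
Here $\delta$ is the error of a linear approximation to the optimal action-value function $Q^*$, and $B$ bounds the norm of its weights (Theorem~\ref{thm:main}). Like a lookahead depth, $k$ reduces the effect of approximation error at a cost exponential in $k$. Unlike lookahead, it never requires returning to a state. For $\delta=0$, the best $k$ gives $N=\eps^{-2}\exp(\tilde O(\sqrt{H\log A}))$ (Corollary~\ref{cor:sub}). To our knowledge, this is the first bound subexponential in $H$ for stochastic MDPs under linearity of $Q^*$ alone, even if computation is ignored.

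\item We determine the rate at which effort can be exchanged for feature accuracy. For $H^2\le A\le 2^H$, a suitable polynomial dimension, $\delta\le H^{-4}$ and constant accuracy, the logarithm of the optimal number of trajectories is
\[
\sqrt{H\log A}+\frac{H\log A}{\log(1/\delta)}
\]
up to a factor $O(\log H)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

\item For discounted problems, as in \cite{ws22}, we obtain a performance bound in terms of the approximation error of the optimal value function only. The coefficient of this error depends neither on $d$ nor on the number of states (Corollary~\ref{cor:disc}).
\end{itemize}

Earlier guarantees for linear function approximation fall into two groups, according to what the features must represent.
\begin{itemize}
\item The first group asks them to represent a whole family of functions. Examples are linear MDPs \cite{jin}, linear Bellman completeness \cite{zanette,fan}, and linearity of the action values of all policies \cite{yin,wgs23,mhammedi,ke}. Polynomially many samples suffice under each of these conditions. The assumption of \cite{ws22} is of this kind.
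\item The second group, which includes this paper, asks them to represent only optimal values. Exponential lower bounds are known with approximation error \cite{du20}, with exponentially many actions \cite{was21,wwk}, and with $\min\{d^{1/4},H^{1/2}\}$ actions \cite{wsg22}. Polynomial sample bounds have needed something more, such as deterministic transitions and costs \cite{wen}, linearity of both $Q^*$ and $V^*$ \cite{bilinear}, or linear $V^*$ with a simulator and a fixed number of actions \cite{tensorplan}.
\end{itemize}

The closest upper bound appears in the work of Kane et al.\ \cite{kane}, who prove conditional lower bounds on running time and compare them with an $\exp(\tilde O(\sqrt H))$ algorithm for deterministic transitions. In a deterministic system one can search exhaustively over blocks of about $\sqrt H$ steps and fit a linear function only between blocks. Such a search is unavailable here, since the learner may never see the same state twice.

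Our algorithm instead uses several ideas from other settings. An $L_p$ analysis of value iteration pays only the $p$-th root of a density ratio \cite{munos}, but least squares does not preserve $L_p$ errors. We replace it by forecasts that pass polynomial tests. This is a form of low-degree multicalibration \cite{hkrr,lowdeg}, and its use for a convex loss unknown to the learner follows work on omnipredictors \cite{omni}. The forecasts are produced by defensive forecasting \cite{vovk,fosterkakade,fosterhart}, implemented with online gradient steps \cite{zinkevich}. Our confidence intervals use the weights of He et al.\ \cite{he}. The new ingredient is the joint forecast of a value and a scale for its error, which also determines the exploration policy. The lower bound extends the construction of \cite{wsg22} to large alphabets.

\section{Preliminaries}\label{sec:prelim}
The MDP has stages $h=1,\dots,H$, with finite and disjoint state sets, and $A\ge2$ actions. An episode starts at a state $s_1$ drawn from a fixed distribution. Taking action $a_h$ at $s_h$ produces a random cost $g_h$ and a next state $s_{h+1}$, whose joint law depends only on $(s_h,a_h)$. We write $x=(s,a)$ for a state-action pair.

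For a possibly randomized policy $\mu$, let $J(\mu)=\E^\mu\sum_hg_h$, and let $J^*=\min_\mu J(\mu)$. The optimal values satisfy
\[
Q^*_h(x)=\E[g_h+V^*_{h+1}(s_{h+1})\mid x],\qquad V_h^*(s)=\min_aQ_h^*(s,a),\qquad V^*_{H+1}=0 .
\]
Telescoping gives
\begin{equation}\label{eq:pdl}
J(\mu)-J^*=\E^\mu\sum_{h=1}^H\big(Q_h^*(s_h,a_h)-V_h^*(s_h)\big).
\end{equation}

\begin{assumption}\label{as:cost}
For every $h$, $|g_h|\le1$ almost surely and $|Q^*_h|\le1$. \hfill$\diamond$
\end{assumption}

This is a normalization: costs in $[0,1]$ satisfy it after division by $H$. The learner can only run episodes. On reaching a state $s$, it sees the feature vectors $\phi(s,a)\in\R^d$ of all actions.

\begin{assumption}\label{as:lin}
We have $\norm{\phi(x)}\le1$ for all $x$. There are known numbers $B\ge1$ and $\delta_h\in[0,1]$, and unknown vectors $\theta_h$ with $\norm{\theta_h}\le B$, such that $|Q_h^*(x)-\phi(x)^\top\theta_h|\le\delta_h$ for all $x$ at stage $h$. \hfill$\diamond$
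\end{assumption}

Put $f_h(x)=\phi(x)^\top\theta_h$, $f_{H+1}=0$ and $\delta_{H+1}=0$. Then $|f_h|\le2$, and the Bellman residual
\begin{equation}\label{eq:res}
r_h(x):=\E\big[g_h+\min_af_{h+1}(s_{h+1},a)\mid x\big]-f_h(x)
\end{equation}
satisfies $|r_h|\le\delta_h+\delta_{h+1}$.

Unmarked norms are Euclidean, $\norm{\cdot}_k$ is the $\ell_k$ norm, and $\norm{v}_\Lambda^2=v^\top\Lambda v$ for a matrix $\Lambda$. The map $\clip$ is the projection onto $[-2,2]$. Running time counts arithmetic operations on real numbers, including roots. We use the following standard result.

\begin{lemma}[{\cite[Theorem 1 and Lemma 11]{aps}}]\label{lem:self}
Let $\varphi_t\in\R^d$ be predictable with respect to a filtration, and let $n_t$ be adapted, conditionally centered and conditionally $\sigma$-sub-Gaussian. Let $\Lambda_0\succ0$, $\Lambda_t=\Lambda_0+\sum_{i\le t}\varphi_i\varphi_i^\top$ and $I_t=\ln(\det\Lambda_t/\det\Lambda_0)$. With probability at least $1-p$,
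\[
\Big\|\sum_{i\le t}n_i\varphi_i\Big\|^2_{\Lambda_t^{-1}}\le\sigma^2\big(I_t+2\ln(1/p)\big)\quad\text{for all }t.
\]
Moreover, $\sum_{i\le t}\min\{1,\norm{\varphi_i}^2_{\Lambda_{i-1}^{-1}}\}\le2I_t$ always holds.
\end{lemma}

\section{Forecasting Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} is the learner and Algorithm~\ref{alg:fore} is its subroutine. The quantities they use are defined in the text below.

\begin{algorithm}[ht]
\caption{Value Iteration with Forecast Error Scales}\label{alg:main}
\textbf{Input}: an odd integer $k\ge1$, the number of episodes $N$, and the bounds $B,\delta_1,\dots,\delta_H$.
\begin{algorithmic}[1]
\STATE For each $h$, initialize the statistics $\Lambda_h=B^{-2}I_d$, $v_h=0\in\R^d$, $M_h=I_D$, $S_h=0\in\R^D$.
\FOR{$t=1,\dots,N$}
\STATE Let $\mu_t$ be the policy that calls \textsc{Forecast} with the current statistics and takes an action with the smallest $q_a$.
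\STATE Draw $j_t$ uniformly from $\{1,\dots,H\}$ and start an episode.
\FOR{$h=1,\dots,H$}
\STATE Obtain $(q_{h,a},\kappa_{h,a})_a$ from \textsc{Forecast}$(h,s_h)$.
\STATE Set $\hat V_h=\clip(\min_aq_{h,a})$ and $\hat\kappa_h=\min\{8,\norm{\kappa_h}_k\}$.
\STATE If $h<j_t$, choose $a_h$ with the smallest $q_{h,a}$. Otherwise draw $a_h$ from $\pi(\kappa_h)$.
\STATE Observe $g_h$ and $s_{h+1}$. Set $x_h=(s_h,a_h)$ and $z_h=(q_{h,a_h},\kappa_{h,a_h})$.
\ENDFOR
\FOR{$h=j_t,\dots,H$, with $\hat V_{H+1}=\hat\kappa_{H+1}=0$,}
\STATE Set $Y_h=\big(g_h+\hat V_{h+1},\ \hat\kappa_{h+1}+b_h(x_h)\big)$ and $\omega=1/\max\{1,Z_h\norm{\phi(x_h)}_{\Lambda_h^{-1}}\}$.
\STATE Add $\omega\phi(x_h)\phi(x_h)^\top$ to $\Lambda_h$, and $\omega\phi(x_h)(g_h+\hat V_{h+1})$ to $v_h$.
\STATE With $\Psi=\Psi(x_h,z_h)$, add $\Psi\Psi^\top$ to $M_h$, and $\Psi(Y_h-z_h)$ to $S_h$.
\ENDFOR
\ENDFOR
\STATE Return $\hat\mu=\mu_t$ for a uniformly random $t\in\{1,\dots,N\}$.
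\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Forecast}$(h,s)$}\label{alg:fore}
\begin{algorithmic}[1]
\STATE Set $m=AN^3$ and $z_a^1=(\bar f_h(s,a),12)$ for each action $a$. Write $z_a^i=(q_a^i,\kappa_a^i)$.
\STATE For $i=1,\dots,m$ and each $a$, let $z_a^{i+1}$ be the Euclidean projection onto $\cK_h(s,a)$ of
\[
z_a^i+N^{-2}\,\pi_a(\kappa^i)\,G_h\big((s,a),z_a^i\big).
\]
\STATE Draw one index $i$ uniformly from $\{1,\dots,m\}$ and return $(z_a^i)_a$.
\end{algorithmic}
\end{algorithm}

For each action, the learner forecasts a value $q$ and a scale $\kappa>0$ for the error $e=q-f_h(x)$. We measure the quality of a forecast by
\[
L(e,\kappa)=\kappa+\frac{e^{k+1}}{\kappa^k},\qquad L_x(q,\kappa)=L(q-f_h(x),\kappa),
\]
where $x$ is at stage $h$. We also set $L(0,0)=0$. When it explores, the learner selects actions with probabilities
\[
\pi_a(\kappa)=\kappa_a^k\Big/\sum_{a'}\kappa_{a'}^k .
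\]
With this choice, minimizing over actions increases the average of $L$ by a factor of at most $A^{1/k}$. Since $L$ is convex, taking an exact conditional expectation does not increase it at all. The learner cannot compute conditional expectations, but it can make forecasts whose average loss is almost as small. The reason is that the gradient of $L_x$ is a polynomial of degree $k+1$ in the unknown $\theta_h$.

\emph{Constants.} Let
\begin{gather*}
\gamma=A^{1/k},\qquad D=(d+1)^{k+1},\qquad \Gamma=4d\ln(40HBN),\qquad C=1280H^2\Gamma^{3/2},\\
\rho=25(2C)^{k+1}\sqrt{kD\Gamma N},\qquad \Delta_h=\delta_h+\delta_{h+1}+1/N .
\end{gather*}
Starting from $u_{H+1}=0$, define the deterministic numbers
\begin{equation}\label{eq:u}
u_h=\gamma\big[(1+1/H)u_{h+1}+3N\Delta_h+2\rho\big],\qquad Z_h=40H(u_{h+1}+N\Delta_h+\rho).
\end{equation}

\emph{Allowed forecasts.} Weighted least squares supplies a center, a width and a bonus:
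\[
\bar f_h(x)=\clip\big(\phi(x)^\top\Lambda_h^{-1}v_h\big),\quad
w_h(x)=\min\big\{4,\,4\sqrt\Gamma\norm{\phi(x)}_{\Lambda_h^{-1}}\big\},\quad
b_h(x)=\Delta_h+\frac{2w_h(x)}{C}.
\]
Forecasts are confined to the convex polygon
\[
\cK_h(x)=\big\{(q,\kappa)\in[-3,3]\times[1/N,12]:\ |q-\bar f_h(x)|+w_h(x)\le C\kappa\big\},
\]
which contains $(\bar f_h(x),12)$. The least squares fit serves only to keep $|e|/\kappa$ below $C$. Its width enters the bonus divided by $C$, which is why its errors do not compound across stages. Since $1/N\le b_h\le4$, each target $Y_h$ also lies in the rectangle $[-3,3]\times[1/N,12]$, whose diameter is less than $14$.

\emph{Polynomial tests.} For $z=(q,\kappa)$, let $\xi=(q,-B\phi(x))/\kappa\in\R^{d+1}$, and let $\iota=(1,0,\dots,0)\in\R^{d+1}$. Define the $D\times2$ matrix $\Psi$ and the vector $G_h\in\R^2$ by
\begin{align*}
\Psi(x,z)&=\Big[\,(k+1)\,\xi^{\otimes k}\otimes\iota\ ,\ \ \iota^{\otimes(k+1)}-k\,\xi^{\otimes(k+1)}\Big],\\
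G_h(x,z)&=\Psi(x,z)^\top\big(M_h+\Psi(x,z)\Psi(x,z)^\top\big)^{-1}S_h .
\end{align*}
Let $c_h=(1,\theta_h/B)^{\otimes(k+1)}$. Since $\xi^\top(1,\theta_h/B)=e/\kappa$ for $e=q-f_h(x)$, we have
\begin{equation}\label{eq:grad}
\Psi(x,z)^\top c_h=\big((k+1)(e/\kappa)^k,\ 1-k(e/\kappa)^{k+1}\big)=\nabla L_x(z).
\end{equation}
Also $\norm{c_h}^2\le2^{k+1}$. For allowed forecasts $\norm{\xi}\le4BN$, so $\norm{\Psi}_F\le2(k+1)(4BN)^{k+1}\le(8BN)^{k+1}$.

\medskip
The proof of the main theorem rests on four lemmas. The first concerns the loss alone.

\begin{lemma}\label{lem:loss}
(i) On $\R\times(0,\infty)$, the function $L$ is convex, subadditive and nondecreasing in $|e|$. It satisfies $L\ge|e|$, and $L\le2\kappa$ when $|e|\le\kappa$. It is nondecreasing in $\kappa$ for $\kappa\ge2|e|$.

(ii) For all $e\in\R^A$ and $\kappa\in(0,\infty)^A$,
\[
L\big(\max_a|e_a|,\norm{\kappa}_k\big)\le\gamma\sum_a\pi_a(\kappa)L(e_a,\kappa_a).
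\]
\end{lemma}
\begin{proof}
(i) As $k+1$ is even, $L$ is the perspective of the convex function $y\mapsto1+y^{k+1}$. It is therefore convex and positively homogeneous, and hence subadditive. The two bounds follow by comparing $|e|$ with $\kappa$. The last claim holds because $\partial L/\partial\kappa\ge1-k2^{-k-1}>0$ in that region.

(ii) The power mean inequality gives $\frac1A\sum_a\kappa_a^{k+1}\ge(\frac1A\sum_a\kappa_a^k)^{1+1/k}$, that is, $\norm{\kappa}_k\le\gamma\sum_a\pi_a\kappa_a$. Furthermore,
\[
\frac{\max_a|e_a|^{k+1}}{\norm{\kappa}_k^k}\le\frac{\sum_ae_a^{k+1}}{\sum_a\kappa_a^k}=\sum_a\pi_a\frac{e_a^{k+1}}{\kappa_a^k}.
\]
Add the two inequalities and use $\gamma\ge1$.
\end{proof}

Call an episode \emph{good} if the statistics at its start satisfy
\begin{equation}\label{eq:good}
\norm{\Lambda_h^{-1}v_h-\theta_h}_{\Lambda_h}\le4\sqrt\Gamma\quad\text{for all }h.
\end{equation}
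In a good episode, $|\bar f_h(x)-f_h(x)|\le w_h(x)$ for all $h$ and $x$. The first episode is good. Let $\tau\le N$ be the largest integer such that episodes $1,\dots,\tau$ are all good, and put
\[
\cT_h=\{t\le\tau:\ j_t\le h\}.
\]
Whether $t\in\cT_h$ is determined before the first state of episode $t$ is drawn, and $\cT_h\subseteq\cT_{h+1}$. We omit the episode index from quantities such as $x_h$ and $z_h$. Within an episode, $w_h$, $b_h$, $\cK_h$ and $G_h$ refer to the statistics at its start. Define
\[
\hat e_h=\hat V_h-\min_af_h(s_h,a),\qquad
U_h=L\big(\max_a|q_{h,a}-f_h(s_h,a)|,\ \norm{\kappa_h}_k\big),
\]
with $\hat e_{H+1}=U_{H+1}=0$. Given everything up to the choice of $a_h$, the law of the target $Y_h$ depends only on $x_h$ and on the statistics at the start of the episode. We denote its mean by $\bar Y_h(x_h)$.

\begin{lemma}\label{lem:target}
In a good episode, the following hold for every $h$ and every $x$ at stage $h$.
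\begin{enumerate}
\item[(i)] Every $(q,\kappa)\in\cK_h(x)$ satisfies $|q-f_h(x)|\le C\kappa$.
\item[(ii)] $|\hat e_h|\le C\hat\kappa_h$ and $|\hat e_h|\le L(\hat e_h,\hat\kappa_h)\le U_h$.
\item[(iii)] $\bar Y_h(x)\in\cK_h(x)$ and $L_x(\bar Y_h(x))\le\E[U_{h+1}\mid x]+2b_h(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $|\bar f_h-f_h|\le w_h$ and the definition of $\cK_h$.

For (ii), both $\hat V_h$ and $\min_af_h(s_h,a)$ lie in $[-2,2]$, so
\[
|\hat e_h|\le\min\big\{4,\ \max_a|q_{h,a}-f_h(s_h,a)|\big\}.
\]
Together with (i), this gives $|\hat e_h|\le C\hat\kappa_h$. As $8\ge2|\hat e_h|$, Lemma~\ref{lem:loss}(i) gives
$|\hat e_h|\le L(\hat e_h,\hat\kappa_h)\le L(\hat e_h,\norm{\kappa_h}_k)\le U_h$.

For (iii), write $\bar Y_h(x)=(\bar q,\bar\kappa)$. By \eqref{eq:res},
\[
(\bar q-f_h(x),\ \bar\kappa)=\E\big[(\hat e_{h+1},\hat\kappa_{h+1})\mid x\big]+(r_h(x),b_h(x)).
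\]
Part (ii), which is trivial at stage $H+1$, yields
\[
|\bar q-\bar f_h(x)|+w_h(x)\le C\,\E[\hat\kappa_{h+1}\mid x]+\Delta_h+2w_h(x)\le C\bar\kappa .
\]
Hence $\bar Y_h(x)\in\cK_h(x)$. Finally, subadditivity, Jensen's inequality and $|r_h|\le b_h$ give
$L_x(\bar Y_h(x))\le\E[L(\hat e_{h+1},\hat\kappa_{h+1})\mid x]+2b_h(x)$. Now apply (ii).
\end{proof}

The next lemma shows that the forecasts do nearly as well as the conditional means. It assumes no structure for $\bar Y_h(x)$ as a function of $x$.

\begin{lemma}\label{lem:jensen}
For every $h$,
\[
\E\sum_{t\in\cT_h}L_{x_h}(z_h)\le\E\sum_{t\in\cT_h}L_{x_h}(\bar Y_h(x_h))+\rho .
\]
\end{lemma}
\begin{proof}
Fix $h$ and consider the potential $P=S_h^\top M_h^{-1}S_h$. Let $X$ be the matrix whose column blocks are the past matrices $\Psi$, and let $y$ stack the past residuals $Y_h-z_h$. Then $S_h=Xy$ and $M_h=I+XX^\top$, so $P\le\norm{y}^2\le196N$. Since $\Psi^\top(M_h+\Psi\Psi^\top)^{-1}\Psi\preceq I$, it follows that $\norm{G_h}^2\le P\le196N$.

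Condition on the past up to the arrival at $s_h=s$ in an episode $t\in\cT_h$. Algorithm~\ref{alg:fore} takes projected steps of size $N^{-2}$ in the set $\prod_a\cK_h(s,a)$, whose squared diameter is at most $196A$. The step direction $\mathbf G^i=(\pi_a(\kappa^i)G_h((s,a),z_a^i))_a$ has squared norm at most $196N$. By Lemma~\ref{lem:target}(iii), the point $\bar{\mathbf Y}=(\bar Y_h(s,a))_a$ belongs to this set. Projection does not increase the distance to it, so
\[
\|z^{i+1}-\bar{\mathbf Y}\|^2\le\|z^i-\bar{\mathbf Y}\|^2-2N^{-2}\langle\mathbf G^i,\bar{\mathbf Y}-z^i\rangle+196N^{-3}.
\]
The index $i$ is uniform, and the action is then drawn from $\pi(\kappa^i)$. Summing over $i$, we find that the conditional expectation of $\langle G_h(x_h,z_h),Y_h-z_h\rangle$ equals
\begin{equation}\label{eq:evi}
\frac1m\sum_{i=1}^m\langle\mathbf G^i,\bar{\mathbf Y}-z^i\rangle\le\frac{196AN^2}{2m}+\frac{98}{N}=\frac{196}{N}.
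\end{equation}

Let $M^+=M_h+\Psi\Psi^\top$ be the updated matrix and $P^+$ the updated potential. Expanding the square and using $M^+\succeq M_h$ gives
\[
P^+\le P+2\langle G_h(x_h,z_h),Y_h-z_h\rangle+196\tr\big((M^+)^{-1}\Psi\Psi^\top\big).
\]
The trace equals $\tr(I-(M^+)^{-1}M_h)$, which is at most $\ln(\det M^+/\det M_h)$. Let $M$ and $S$ denote the statistics after episode $\tau$. Then
\[
\ln\det M\le D\ln\big(1+N(8BN)^{2k+2}\big)\le5kD\Gamma/4 .
\]
Summing the increments of the potential over $\cT_h$ and using \eqref{eq:evi}, we obtain
\[
\E\norm{S}^2_{M^{-1}}\le392+245kD\Gamma\le300kD\Gamma .
\]

By \eqref{eq:grad} and Lemma~\ref{lem:target}(i), each $t\in\cT_h$ has $\norm{\Psi^\top c_h}\le2(k+1)C^{k+1}\le(2C)^{k+1}$. Hence $\norm{c_h}_M^2\le2N(2C)^{2k+2}$, and the Cauchy--Schwarz inequality gives $\E|c_h^\top S|\le\rho$. Finally, convexity implies
\[
L_{x_h}(z_h)\le L_{x_h}(\bar Y_h(x_h))-\langle\nabla L_{x_h}(z_h),\bar Y_h(x_h)-z_h\rangle .
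\]
Replacing $\bar Y_h(x_h)$ by $Y_h$ does not change the expectation of the inner product. After this replacement, \eqref{eq:grad} shows that the inner products sum over $\cT_h$ to $c_h^\top S$.
\end{proof}

\begin{lemma}\label{lem:width}
For every $h$, $\sum_{t\in\cT_h}w_h(x_h)\le8\Gamma^{3/2}Z_h$.
\end{lemma}
\begin{proof}
Write $\nu=\norm{\phi(x_h)}_{\Lambda_h^{-1}}$. At all times,
\begin{equation}\label{eq:logdet}
\ln\big(\det\Lambda_h/\det(B^{-2}I_d)\big)\le d\ln(1+B^2N)\le\Gamma/2 .
\end{equation}
Lemma~\ref{lem:self}, applied to the vectors $\sqrt\omega\,\phi(x_h)$, gives $\sum\min\{1,\omega\nu^2\}\le\Gamma$. The episodes with $\omega=1$ therefore contribute at most $\sqrt{N\Gamma}$ to $\sum\min\{1,\nu\}$. In the other episodes $\omega\nu^2=\nu/Z_h$, so they contribute at most $Z_h\Gamma$. The claim follows from $Z_h\ge\sqrt N$ and $w_h(x_h)\le4\sqrt\Gamma\min\{1,\nu\}$.
\end{proof}

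We can now prove the performance guarantee.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:cost} and \ref{as:lin} hold. For every odd $k\ge1$ and every $N\ge1$, the output of Algorithm~\ref{alg:main} satisfies, with probability at least $3/4$,
\[
J(\hat\mu)-J^*\le200H^2\sum_{h=1}^HA^{h/k}\delta_h+200H^3A^{H/k}\,\frac{(dH\ln(40HBN))^{c_0k}}{\sqrt N},
\]
where $c_0$ is an absolute constant. The algorithm and the policy $\hat\mu$ run in time polynomial in $N$, $A$, $H$ and $(d+1)^k$.
\end{theorem}
\begin{proof}
\emph{Step 1: the total loss.} We show by backward induction on $h$ that
\begin{equation}\label{eq:ind}
\E\sum_{t\in\cT_h}U_h\le u_h .
\end{equation}
This is trivial for $h=H+1$. For $h\le H$ and $t\in\cT_h$, the action $a_h$ is drawn from $\pi(\kappa_h)$. Lemmas~\ref{lem:loss}(ii), \ref{lem:jensen} and \ref{lem:target}(iii) therefore give
\[
\E\sum_{t\in\cT_h}U_h\le\gamma\,\E\sum_{t\in\cT_h}L_{x_h}(z_h)
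\le\gamma\Big(\E\sum_{t\in\cT_h}\big(U_{h+1}+2b_h(x_h)\big)+\rho\Big).
\]
The terms $U_{h+1}$ are nonnegative and $\cT_h\subseteq\cT_{h+1}$, so they contribute at most $u_{h+1}$. By Lemma~\ref{lem:width} and the choice of $C$,
\[
\sum_{t\in\cT_h}2b_h(x_h)\le2N\Delta_h+\frac{32\Gamma^{3/2}Z_h}{C}=2N\Delta_h+\frac{u_{h+1}+N\Delta_h+\rho}{H}.
\]
In view of \eqref{eq:u}, this proves \eqref{eq:ind}.

\emph{Step 2: all episodes are good with probability at least $19/20$.} The regression target decomposes as
\[
g_h+\hat V_{h+1}=\phi(x_h)^\top\theta_h+n_h+\big(r_h(x_h)+\hat e_{h+1}\big),
\]
where $n_h$ is $g_h+\min_af_{h+1}(s_{h+1},a)$ minus its conditional mean. This noise is conditionally $3$-sub-Gaussian. The matrices $\Lambda_h$ increase, and each weight satisfies $\omega\norm{\phi(x_h)}_{\Lambda_h^{-1}}\le1/Z_h$. Hence, after episode $\tau$,
\[
\norm{\Lambda_h^{-1}v_h-\theta_h}_{\Lambda_h}\le1+\Big\|\sum_{t\in\cT_h}\omega n_h\phi(x_h)\Big\|_{\Lambda_h^{-1}}+\frac1{Z_h}\sum_{t\in\cT_h}\big(\Delta_h+|\hat e_{h+1}|\big),
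\]
where the first term bounds $\norm{B^{-2}\theta_h}_{\Lambda_h^{-1}}$.

Apply Lemma~\ref{lem:self} with vectors $\sqrt\omega\,\phi(x_h)$ and noise $\sqrt\omega\,n_h$. By \eqref{eq:logdet}, the second term exceeds $3\sqrt\Gamma$ with probability at most $1/(40H)$. By Lemma~\ref{lem:target}(ii) and \eqref{eq:ind}, the third term has mean at most $(N\Delta_h+u_{h+1})/Z_h\le1/(40H)$. It therefore exceeds $1$ with probability at most $1/(40H)$. As $2+3\sqrt\Gamma\le4\sqrt\Gamma$, a union bound shows that \eqref{eq:good} holds after episode $\tau$ with probability at least $19/20$. On this event the definition of $\tau$ forces $\tau=N$.

\emph{Step 3: the output.} An action with the smallest $q_{h,a}$ has $Q^*_h(s_h,a)-V_h^*(s_h)\le2\delta_h+2U_h$. Given the past and $j_t=h$, the state $s_h$ and its forecasts have the same law as under $\mu_t$. Since $j_t=h$ has probability $1/H$, equations \eqref{eq:pdl} and \eqref{eq:ind} give
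\[
\frac1N\,\E\sum_{t\le\tau}\big(J(\mu_t)-J^*\big)\le2\sum_h\delta_h+\frac{2H}{N}\sum_hu_h\le2\sum_h\delta_h+\frac{2H^2u_1}{N}.
\]
By Step 2 and Markov's inequality, $J(\hat\mu)-J^*$ is at most five times the right side with probability at least $3/4$. Unrolling \eqref{eq:u}, and using $(1+1/H)^H\le3$ and $\rho\ge1$, we get
\[
u_1\le3\sum_h\gamma^h(3N\Delta_h+2\rho)\le18N\sum_h\gamma^h\delta_h+15H\gamma^H\rho .
\]
The stated bound follows, since $\rho\le(dH\ln(40HBN))^{c_0k}\sqrt N$ for an absolute constant $c_0$.

Each call to Algorithm~\ref{alg:fore} solves $A^2N^3$ linear systems of size $D$ and makes as many projections onto polygons with at most six sides. This gives the running time.
\end{proof}

The success probability can be raised to $1-p$ at the price of an extra $\eps$ in the error. Run the algorithm $O(\log(2/p))$ times, evaluate each output on $O(H^2\eps^{-2}\log(2/p))$ fresh episodes, and keep the best.

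\begin{corollary}\label{cor:sub}
Let $\eps\in(0,1]$ and $\lambda=\ln(3dH\ln(3AB/\eps))$. Suppose that all $\delta_h\le\delta$ and that $\sigma:=\ln(\eps/(400H^3\delta))\ge1$, with $\sigma=\infty$ if $\delta=0$. For suitable $k$, Algorithm~\ref{alg:main} returns an $\eps$-optimal policy with probability at least $3/4$ from
\[
N=\frac1{\eps^2}\exp\Big(O\Big(\lambda+\sqrt{\lambda H\ln A}+\frac{\lambda H\ln A}{\sigma}\Big)\Big)
\]
episodes, in time polynomial in $N$ and $A$.
\end{corollary}
\begin{proof}
Let $k$ be the smallest odd integer that is at least $\max\{\sqrt{H\ln A/\lambda},\,H\ln A/\sigma\}$. The first term in Theorem~\ref{thm:main} is then at most $\eps/2$. Take $N=\lceil\eps^{-2}A^{2H/k}e^{ck\lambda}\rceil$, where $c\ge1$ is a constant. We have $dH\ln(40HBN)\le c\,e^{O(\lambda)}$. The second term is thus at most $\eps\exp(O(k\lambda+k\ln c)-ck\lambda/2)$, which is below $\eps/2$ for a large absolute constant $c$. Finally, $H(d+1)^k\le N$.
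\end{proof}

We next turn to the discounted setting of \cite{ws22}.

\begin{corollary}\label{cor:disc}
Consider an MDP with costs in $[0,1]$ and discount factor $\alpha\in(0,1)$, and let $H_\alpha=1/(1-\alpha)$. Suppose that $\norm{\phi}\le1$ and $\sup_x|Q^*(x)-\phi(x)^\top\theta|\le\delta$ for some $\norm{\theta}\le B$. For $\eps\in(0,1]$, one can learn from trajectories, with probability at least $3/4$, a time-dependent policy whose discounted cost from the initial distribution is within
\[
\eps+O\big(H_\alpha^3\ln^2(2H_\alpha/\eps)\big)\,\delta
\]
of the optimum. The number of transitions and the running time are at most $\eps^{-O(1)}(2dH_\alpha\ln(3AB/\eps))^{O(H_\alpha\ln A)}$.
\end{corollary}
\begin{proof}
We may assume $\delta\le H_\alpha/2$, since otherwise every policy qualifies. Truncate the problem at $H=\lceil cH_\alpha\ln(2H_\alpha/\eps)\rceil$ for a large absolute constant $c$, and multiply the cost at stage $h$ by $(1-\alpha)\alpha^{h-1}$. Assumptions~\ref{as:cost} and \ref{as:lin} hold with $\theta_h=(1-\alpha)\alpha^{h-1}\theta$ and $\delta_h=(1-\alpha)\alpha^{h-1}\delta+\alpha^H$.

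Let $k$ be the smallest odd integer that is at least $2H_\alpha\ln A$. Then $\gamma\le e^{1/(2H_\alpha)}\le\alpha^{-1/2}$, so
\[
\sum_h\gamma^h\delta_h\le4\delta+H\alpha^{H/2},\qquad \gamma^H\le(2H_\alpha/\eps)^{O(1)}.
\]
A policy with suboptimality $\eps'$ in the truncated problem, continued arbitrarily, has suboptimality at most $H_\alpha(\eps'+\alpha^H)$ in the original one. For large $c$, the terms containing $\alpha^{H/2}$ and $\alpha^H$ contribute at most $\eps/2$. Choosing $N$ as in the proof of Corollary~\ref{cor:sub}, with accuracy $\eps/H_\alpha$, makes the statistical term contribute at most $\eps/2$.
\end{proof}

\begin{remark}
In \cite{ws22} the model is known and the features $\phi(s)$ depend only on the state. If they approximate the optimal state values within $\delta$, then the $d+1$ features $\E[(g,\alpha\phi(s'))\mid s,a]$ approximate $Q^*$ within $\alpha\delta$. After rescaling, Corollary~\ref{cor:disc} applies. The best such $\delta$ is at most the error parameter of \cite{ws22}, which is a supremum over all policies. The conclusions differ in form: \cite{ws22} bounds the error of the value estimates at every state, while we bound the cost of a policy from the initial distribution.
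\end{remark}

\section{Lower Bound}\label{sec:lower}
We now show that the exponent in Corollary~\ref{cor:sub} cannot be improved by more than a logarithmic factor. The construction adapts the guessing game of Weisz, Szepesv\'ari and Gy\"orgy \cite{wsg22}. We replace their bits by nearly orthogonal symbols, as used in \cite{du20,was21}, to capture the dependence on the number of actions. We say that an algorithm \emph{solves} a family of MDPs if, on each member, it returns a $1/4$-optimal policy with probability at least $3/4$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $R\ge48$ and $K\ge16$ be integers. There are two families of MDPs with deterministic transitions, horizon $R(n+1)$ and $nK+1$ actions that satisfy Assumptions~\ref{as:cost} and \ref{as:lin} with $d,B\le(nR\ln K)^{O(1)}$ and have the following properties.
\begin{enumerate}
\item[(a)] In the first, $\delta_h=0$, and solving it with $N$ episodes requires $N+1\ge\frac18\min\{K^{n/4}/R,\ e^{R/16}\}$.
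\item[(b)] In the second, $\delta_h=e^{-R/16}$, and solving it with $N$ episodes requires $N+1\ge K^{n/4}/(4R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We describe rewards; the costs are their negatives. Let $\eta=1/R$. Choose unit vectors $\beta_0,\dots,\beta_K$ in dimension $O(R\ln K)$ with $\langle\beta_i,\beta_j\rangle^2\le\eta$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $\dis(i,j)=(1-\langle\beta_i,\beta_j\rangle^2)/n$. This is zero for $i=j$ and lies in $[(1-\eta)/n,1/n]$ otherwise.

Let $F(t)=1+(1-t/3)^2$. On $[0,2]$, the function $\ln F$ is convex and its derivative lies in $[-1/3,-1/5]$. For $j=1,\dots,R+1$ and $t\in[0,1]$, define
\[
F_j(t)=\frac{F(t+(R+1-j)\eta)}{F((R+1-j)\eta)} .
\]

\emph{The game.} Each member of a family is indexed by a secret word $y^*\in\{1,\dots,K\}^n$. A word in $\{0,\dots,K\}^n$ is \emph{close} if it agrees with $y^*$ in more than $n/2$ positions. The game starts from the all-zero word and has at most $R$ rounds. At the start of a round all positions are free. There are two kinds of action:
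\begin{itemize}
\item An \emph{edit} replaces the symbol at a free position by a different one and locks that position.
\item The action \emph{stop} ends the round. It is allowed once at least $n/2$ positions are locked.
\end{itemize}
A state records the actions taken so far, and only reachable states are included. Action sets are padded with duplicates. After the game ends, rewards and features are zero.

Consider a state $s$ in round $j$. Let $y^0$ be the word at the start of the round and $y$ the current word. Put
\[
\ell=\sum_{i\text{ locked}}\dis(y_i^0,y_i),\qquad e=\sum_{i\text{ locked}}\dis(y_i,y_i^*),\qquad e'=\sum_{i\text{ free}}\dis(y_i,y_i^*).
\]
Let $\chi=\prod_{i<j}F_i(\ell_i)$, where $\ell_i$ is the final value of $\ell$ in round $i$. Define
\[
W(s)=\chi F_j(\ell+e')F_{j+1}(e),\qquad W(s,\text{stop})=\chi F_j(\ell)F_{j+1}(e+e').
\]
For an edit $a$, let $W(s,a)$ be the value of $W$ at the next state.

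Edits give no reward. If stop is played at a close word, the game ends with reward $W(s,\text{stop})$. If the word is not close and $j<R$, the next round starts from that word with no reward. Note that $W$ at this next state equals $W(s,\text{stop})$. If the word is not close and $j=R$, the game ends. In that case the reward is Bernoulli with mean $W(s,\text{stop})$ in the first family, and zero in the second. Since each $\ell_i\ge(1-\eta)/2$, this mean is at most $\exp(-R(1-\eta)/10)\le e^{-R/16}$.

\emph{Optimal values.} We claim that $\max_aW(s,a)=W(s)$. An edit that writes the correct symbol changes neither $\ell+e'$ nor $e$. Any other edit lowers $\ell+e'$ by at most $\eta/n$ and raises $e$ by at least $(1-\eta)/n$. It therefore changes $\ln W$ by at most $\eta/(3n)-(1-\eta)/(5n)<0$. For stop, we have $e\le\ell+\eta$, so convexity of $\ln F$ gives
\[
\frac{F_{j+1}(e+e')}{F_{j+1}(e)}\le\frac{F_j(\ell+e')}{F_j(\ell)} .
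\]
Thus $W(s,\text{stop})\le W(s)$, with equality if $e'=0$.

It remains to find an action that attains $W(s)$. If some free position is wrong, correcting it does so. Otherwise $e'=0$. In this case stop is allowed, because $y^0$ is not close and so has at least $n/2$ wrong positions, all of which must be locked. This proves the claim.

By backward induction, $Q^*=-W$ in the first family. In the second, the mean reward differs in at most one step of each episode, so $|Q^*+W|\le e^{-R/16}$. In both families the optimal expected reward is at least $e^{-1/3}-e^{-3}>0.6$.

\emph{Features.} Let $X=(1,\beta_{y_1^*}^{\otimes2},\dots,\beta_{y_n^*}^{\otimes2})$. The numbers $\chi$ and $\ell$ do not depend on $y^*$, while $e$ and $e'$ are linear in $X$ with coefficient vectors of norm at most $\sqrt2$. Hence $W(s,a)$ is linear in $X^{\otimes4}$, with a coefficient vector of norm $O(1)$ that does not depend on $y^*$. After rescaling by a constant, we take this vector as $\phi(s,a)$. Then $B=O(n^2)$ and $d\le(nR\ln K)^{O(1)}$.

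\emph{Number of episodes.} Run the algorithm for $N$ episodes and its output policy for one more. Couple this experiment with the same experiment in a reference game, in which no word is close and every reward is zero. The reference run is independent of $y^*$. For uniform $y^*$, a fixed word is close with probability at most $2^nK^{-n/2}\le K^{-n/4}$. In the first family, the two runs therefore differ with probability at most
\[
(N+1)\big(RK^{-n/4}+e^{-R/16}\big).
\]
In the second family, the last term is absent. If the runs agree, the final episode has reward zero, and its reward never exceeds one. An algorithm that solves the family has expected reward at least $\frac34(0.6-0.25)>\frac14$ in that episode. Both bounds follow.
\end{proof}

\begin{corollary}\label{cor:tight}
There is an absolute constant $c_1$ for which the following holds when $H$ is large enough. Let $d=B=\lceil H^{c_1}\rceil$, $H^2\le A\le2^H$ and $0\le\delta\le H^{-4}$. Let $N^*$ be the least number of episodes with which an algorithm solves all MDPs satisfying Assumptions~\ref{as:cost} and \ref{as:lin} with these parameters and $\delta_h=\delta$. Then
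\[
\Omega(\Upsilon)\le\ln N^*\le O(\Upsilon\ln H),\qquad\text{where}\quad\Upsilon=\sqrt{H\ln A}+\frac{H\ln A}{\ln(1/\delta)} .
\]
For $\delta=0$, the factor $\ln H$ can be replaced by $\sqrt{\ln H}$. The upper bounds are attained in time $\exp(O(\Upsilon\ln H))$.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:sub}, since $\lambda=O(\ln H)$, $\sigma=\Omega(\ln(1/\delta))$ and $\ln A\le\Upsilon$. For the lower bound, take
\[
K=\lfloor\sqrt A\rfloor,\qquad R=\min\big\{\lceil16\ln(1/\delta)\rceil,\ \lfloor\tfrac12\sqrt{H\ln A}\rfloor\big\},\qquad n=\lfloor H/R\rfloor-1 .
\]
Then $48\le R\le H/2$, $n\ge H/(3R)$ and $nK+1\le A$. Pad the horizon, the actions and the features as needed. If the first term attains the minimum defining $R$, apply Theorem~\ref{thm:lower}(b). Otherwise apply Theorem~\ref{thm:lower}(a). In either case $\ln N^*=\Omega(\Upsilon)$.
\end{proof}

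\begin{remark}
The coupling in Theorem~\ref{thm:lower} applies, one query at a time, to a learner that can return to any state it has already seen. Such a learner can perform lookahead search. In the range of Corollary~\ref{cor:tight}, this ability improves the worst-case exponent by at most a logarithmic factor over learning from trajectories.
\end{remark}

\section{Conclusion}
Linearity of the optimal action-value function is enough to learn a near-optimal policy from trajectories in time $\exp(\tilde O(\sqrt H))$, when the dimension, the number of actions and the inverse accuracy are polynomial in $H$. The exponent is optimal up to logarithmic factors, and so is its dependence on the approximation error. The algorithm achieves by regression of higher degree what deterministic systems allow one to achieve by deeper search. Several questions remain open.
\begin{itemize}
\item For exact features, the exponents in Corollary~\ref{cor:tight} differ by a factor $\sqrt{\ln H}$. We have not determined which bound is sharp.
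\item We made no attempt to reduce the constants or the cost of Algorithm~\ref{alg:fore}, and the method is not practical as stated. It also needs the bounds $\delta_h$ as input. A faster version that adapts to them would be useful.
\item Linearity is used for the confidence intervals and for the finite representation \eqref{eq:grad} of the gradient. Lemma~\ref{lem:loss} does not depend on it. This suggests looking for nonlinear classes, including neural networks, that admit substitutes for those two ingredients.
\end{itemize}

\end{document}
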